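# Bregman Methods with Optimal Exponents for Schatten Geometries on Positive Definite Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a normed space, a Bregman distance adapts a first-order method to a non-Euclidean norm. We obtain the same adaptation on the Hadamard manifold of $n\times n$ positive definite matrices and on its complete totally geodesic submanifolds, with tangent vectors measured in the invariant Schatten $p$-norm, $1\le p<\infty$. The objective is geodesically convex, has a known Lipschitz or Hölder smoothness constant, and has a minimizer within a known distance $R$. For bounded $R$, our oracle bound has the same order as that of the classical optimal methods in $\ell_p$. It is independent of $n$ for fixed $p>1$ and at most logarithmic in $n$ for $p=1$. Large $R$ costs at most a factor linear in $R$, up to logarithms. A lower bound on the full manifold shows that deterministic methods cannot improve the exponents in high dimension. On the full manifold with $p\le2$, the method needs only polynomially many matrix operations. The main tool is an exact local representation of the fields $x\mapsto\exp_x^{-1}z$ in a uniformly convex Banach space.

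**Keywords:** Bregman distances, mirror descent, Hadamard manifolds, Schatten norms, oracle complexity.

## 1 Introduction

Consider the problem

$$\min_{x\in M}f(x),$$

where $f$ is convex and is accessed through an oracle that returns a value and a subgradient. Suppose first that $M=\mathbb R^n$. Assume that a minimizer lies within $\ell_p$-distance $R$ of the starting point, and that $f$ exceeds its linearizations by at most $L\|y-x\|_p^{1+\nu}$, where $0\le\nu\le1$. Put

$$s=\max\{2,p\},\qquad \beta=\nu+\frac{1+\nu}{s},\qquad \kappa=\begin{cases}\min\{1/(p-1),\ \ln(en)\},&1\le p\le2,\\ 1,&p>2.\end{cases}\tag{1.1}$$

Methods built on a suitable Bregman distance reach accuracy $\varepsilon$ with a number of calls of order

$$\mathcal N(\varepsilon)=\left(\frac{\kappa^{(1+\nu)/2}LR^{1+\nu}}{\varepsilon}\right)^{1/\beta},\tag{1.2}$$

and the exponent is optimal in high dimension, see [12, 19, 20]. For $p=1$ and $\nu=0$, the Bregman distance replaces the factor $n$ of the Euclidean subgradient method by $\ln n$.

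Papa Quiroz and Oliveira [22] brought Bregman distances to Hadamard manifolds, with the positive definite matrices $\mathcal P_n$ as their curved example. Their analysis treats the function

$$z\longmapsto\langle g,\exp_x^{-1}z\rangle\tag{1.3}$$

as affine. These functions are all affine only on flat manifolds [6, 15]. Later proposals add a convexity hypothesis [24] or replace (1.3) by Busemann functions [9]. Mirror descent schemes on manifolds appear in [13] and, for optimization on moment polytopes, in [7].

Complexity bounds in terms of the Riemannian norm are known for the subgradient method [26] and for accelerated methods [14, 17, 18]. Converting them to a Schatten norm with $p\ne2$ costs a power of $n$. To our knowledge, (1.2) has not been obtained on $\mathcal P_n$ for any $p\neq 2$.

We prove that on $\mathcal P_n$, and on each of its complete connected totally geodesic submanifolds,

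$$C_s\left[(1+R)^{1-\nu/\beta}\,\mathcal N(\varepsilon)+\kappa R\ln\frac{2LR^{1+\nu}}{\varepsilon}\right]\tag{1.4}$$

calls suffice for the corresponding class of geodesically convex functions (Theorem 5.3). Here $1\le p<\infty$, the parameters $\nu,L,R$ are known, $\varepsilon\le LR^{1+\nu}$, and $C_s$ depends only on $s$. For the trace norm, the bound is

$$O\!\left((1+R)\,\frac{L^2R^2\ln(en)}{\varepsilon^2}\right)\quad\text{if }\nu=0,$$

and it has the accelerated dependence $\varepsilon^{-1/2}$ if $\nu=1$. On $\mathcal P_n$ with large $n$, the exponent $1/\beta$ is optimal for deterministic methods (Theorem 6.1).

The idea is to change the space in which (1.3) has to be affine. We identify a point $z$ with the vector field $x\mapsto\exp_x^{-1}z$. Then (1.3) is a linear function of that field. We take Bregman steps in a space of vector fields and call the oracle at a zero of the current field. The difficulty is to find a norm on fields that controls their values, is small on those that come from points, and is as uniformly convex as the Schatten norm. Theorem 4.1 constructs such a norm on balls whose radius does not depend on $n$ or $\varepsilon$.

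Several other ingredients are borrowed. Learning a map and playing one of its fixed points, also with kernels, is a device from game theory, see Gordon, Greenwald and Marks [11]. The convergence proof uses Nesterov's estimate functions [21]. Martínez-Rubio [17] linearized geodesic convexity up to constant factors in constant curvature, and reductions to small balls occur in [17, 18]. The lower bound adapts the smoothed resisting oracle of [12, 20].

Sections 2 and 3 collect the facts that we need on matrices and convex functions. Section 4 constructs the space of vector fields. Section 5 presents the algorithms and their convergence, including a local result for quasiconvex functions. Section 6 proves the lower bound, Section 7 contains examples, and Section 8 lists what remains open.

## 2 Some Tools of Matrix Geometry

For a matrix or a compact operator $Y$, let $\|Y\|_p$ be the $\ell_p$-norm of its singular values. The operator norm is denoted by $\|\cdot\|_\infty$, and $q$ is the exponent conjugate to $p$. These norms decrease with $p$, and

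$$\|XYZ\|_p\le\|X\|_\infty\|Y\|_p\|Z\|_\infty .$$

The set $\mathcal P_n$ of real positive definite matrices is a Hadamard manifold for the metric $\operatorname{tr}(x^{-1}Hx^{-1}H')$. We always represent a tangent vector $H$ at $x$ by the symmetric matrix $U=x^{-1/2}Hx^{-1/2}$. Then $\langle U,U'\rangle=\operatorname{tr}UU'$ and

$$\exp_xU=x^{1/2}e^Ux^{1/2},\qquad \exp_x^{-1}z=\log(x^{-1/2}zx^{-1/2}).$$

Define $d_p(x,z)=\|\exp_x^{-1}z\|_p$. Congruences and the inversion $x\mapsto x^{-1}$ are Riemannian isometries that preserve $\|U\|_p$ and $d_p$.

**Theorem 2.1** *The function $d_p$ is a distance, and $d_p(o,\cdot)$ is convex along geodesics for every $o\in\mathcal P_n$.*

**Proof.** See [4, 16]. ■

**Definition 2.1** *A Banach space is $(s,K)$-convex if, for all $u,v$,*

$$\Big\|\frac{u+v}2\Big\|^s+\Big\|\frac{u-v}K\Big\|^s\le\frac{\|u\|^s+\|v\|^s}2 .\tag{2.1}$$

**Theorem 2.2** *For $1<a\le2$, the Schatten class of exponent $a$ on a separable Hilbert space is $(2,2/\sqrt{a-1})$-convex.*

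**Proof.** See [1]. ■

We also need complex interpolation, only for finite-dimensional complex spaces.

**Theorem 2.3** *Let $2<p<\infty$ and $\vartheta=2/p$.*

i. *A multilinear map with norms at most $C_0$ and $C_1$ at the two endpoints has norm at most $C_0^{1-\vartheta}C_1^\vartheta$ between the interpolation spaces.*

ii. *Interpolating the matrix norms $\|\cdot\|_\infty$ and $\|\cdot\|_2$ gives $\|\cdot\|_p$.*

iii. *If $E=[E_0,E_1]_\vartheta$, then $[E_0\oplus_\infty E_0,\ E_1\oplus_2E_1]_\vartheta=E\oplus_pE$ isometrically.*

**Proof.** See [3], Sections 4.4 and 5.1, and [23]. ■

## 3 Convex Functions and Oracles

From now on $1\le p<\infty$, and $M$ is a complete connected totally geodesic submanifold of $\mathcal P_n$. Every symmetric space of noncompact type has this form after its irreducible factors are rescaled [8]. We write $d=d_p$. The closed $d$-balls of $M$ are denoted by $\mathbb B(o,r)$, and $\|\cdot\|_*$ is the norm on $T_xM$ dual to $\|\cdot\|_p$.

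Convexity always refers to geodesics. A convex function $f:M\to\mathbb R$ has a subgradient at every point $x$, see [10]. This is a vector $g\in T_xM$ such that $f(y)\ge f(x)+\langle g,\exp_x^{-1}y\rangle$ for all $y$.

**Definition 3.1** *For $0\le\nu\le1$ and $L>0$, the class $\mathcal F_p(\nu,L)$ consists of the convex functions $f:M\to\mathbb R$ such that*

$$f(y)-f(x)-\langle g,\exp_x^{-1}y\rangle\le L\,d(x,y)^{1+\nu}\tag{3.1}$$

*for all $x,y\in M$ and all subgradients $g$ at $x$.*

An oracle call at $x$ returns $f(x)$ and one subgradient. Calls may be made anywhere in $M$.

If $f$ is convex and $G$-Lipschitz for $d$, then $\langle g,U\rangle\le f(\exp_xU)-f(x)\le G\|U\|_p$. Hence $\|g\|_*\le G$ and $f\in\mathcal F_p(0,2G)$. This applies to $d(o,\cdot)$ with $G=1$.

## 4 A Uniformly Convex Space of Vector Fields

Fix $r=1/20$ and $K=2\sqrt\kappa$.

**Theorem 4.1** *For every $o\in M$ there are a real $(s,K)$-convex Banach space $E$, linear maps $\Phi(x):E\to T_xM$ and elements $w_z\in E$, defined for $x,z\in\mathbb B(o,r)$, such that*

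a. *$\|\Phi(x)w\|_p\le\|w\|_E$, and $\Phi(x)w$ is continuous in $x$;*

b. *$\|w_z\|_E\le30\,d(o,z)$;*

c. *$\exp_x^{-1}z=\exp_x^{-1}o+\Phi(x)w_z$.*

It suffices to treat $M=\mathcal P_n$. For a submanifold, we then pass to the closed subspace of those $w$ with $\Phi(x)w\in T_xM$ at all points $x$ of the ball in $M$. By c, this subspace contains $w_z$ whenever $z\in M$. After a congruence we may also assume that $o=I$. The rest of this section proves the theorem in that case.

### 4.1 Expansion in words

Write $x=e^A$ and $z=e^B$, with $\|A\|_p,\|B\|_p\le r$. Then $\exp_x^{-1}o=-A$. Expand

$$\exp_x^{-1}z=\Lambda(A,B):=\log(e^{-A/2}e^Be^{-A/2})=\sum_\alpha c_\alpha\,\alpha(A,B)$$

as a series of words $\alpha$ in two noncommuting letters. Give a word of length $|\alpha|$ the weight $5^{-|\alpha|}$. The weighted sum of the absolute coefficients of $e^{-A/2}e^Be^{-A/2}-I$ is at most $e^{2/5}-1<1/2$. Substitution in the logarithmic series gives

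$$\sum_\alpha\mu_\alpha\le\ln2<1,\qquad\text{where }\mu_\alpha=|c_\alpha|5^{-|\alpha|}.\tag{4.1}$$

In particular, the expansion converges absolutely for $\|A\|_\infty,\|B\|_\infty\le1/5$.

Setting $B=0$ shows that the words without $B$ sum to $-A$. Let $\mathcal W$ be the set of words that contain $B$ and have $c_\alpha\ne0$. Each of them has a unique form

$$\alpha=A^{a_0}B^{b_1}A^{a_1}\cdots B^{b_m}A^{a_m},$$

where $m\ge1$, $a_0,a_m\ge0$, and all other exponents are positive. Put $\hat A=5A$ and $\hat B=5B$, and define the tensor

$$T_\alpha(z)=\operatorname{sgn}(c_\alpha)\,\hat B^{b_1}\otimes\cdots\otimes\hat B^{b_m}.$$

Let $\Gamma$ be the multilinear map determined by

$$\Gamma(Z_1\otimes\cdots\otimes Z_m;\,X_1,\dots,X_{m-1})=Z_1X_1Z_2\cdots X_{m-1}Z_m .$$

The expansion becomes

$$\exp_x^{-1}z-\exp_x^{-1}o=\sum_{\alpha\in\mathcal W}\mu_\alpha\,\hat A^{a_0}\,\Gamma\big(T_\alpha(z);\hat A^{a_1},\dots,\hat A^{a_{m-1}}\big)\,\hat A^{a_m}.\tag{4.2}$$

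A tensor $T$ of this kind has indices $(i_1,j_1,\dots,i_m,j_m)$. Let $\operatorname{mat}T$ be the matrix with row index $i_1$ and column index $((j_1,i_2),\dots,(j_{m-1},i_m),j_m)$. Let $\operatorname{vec}X$ be the column formed by the entries of $X$.

**Lemma 4.1** *For real or complex entries,*

$$\Gamma(T;X_1,\dots,X_{m-1})=(\operatorname{mat}T)\,(\operatorname{vec}X_1\otimes\cdots\otimes\operatorname{vec}X_{m-1}\otimes I).\tag{4.3}$$

*The last factor has operator norm $\prod_l\|X_l\|_2$. Moreover,*

$$\|\operatorname{mat}(Z_1\otimes\cdots\otimes Z_m)\|_p=\|Z_1\|_p\prod_{l\ge2}\|Z_l\|_2.\tag{4.4}$$

**Proof.** On both sides of (4.3), the $(i_1,j_m)$ entry is the sum of $T_{i_1j_1\dots i_mj_m}\prod_l(X_l)_{j_li_{l+1}}$ over the remaining indices. A matrix $v\otimes I$ is $\|v\|_2$ times an isometry, which gives the operator norm. Up to a permutation of columns, the matrix in (4.4) is $Z_1\otimes v^T$ with $v=\operatorname{vec}Z_2\otimes\cdots\otimes\operatorname{vec}Z_m$. Its singular values are those of $Z_1$ multiplied by $\|v\|_2$. ■

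### 4.2 The case $p\le2$

Consider all tuples $\mathbf a=(a_1,\dots,a_m)$ with $m\ge1$, $a_1,\dots,a_{m-1}\ge1$ and $a_m\ge0$. Let $\mathcal H$ be the orthogonal sum of the spaces $\mathcal H_{\mathbf a}=(\mathbb R^{n^2})^{\otimes(m-1)}\otimes\mathbb R^n$. Define $\Xi(A):\mathbb R^n\to\mathcal H$ by its components

$$\Xi_{\mathbf a}(A)=\operatorname{vec}\hat A^{a_1}\otimes\cdots\otimes\operatorname{vec}\hat A^{a_{m-1}}\otimes\hat A^{a_m}.$$

For every complex matrix $A$ with $\|A\|_2\le1/10$, we have $\|\hat A^j\|_2^2\le4^{-j}$ for $j\ge1$. Hence

$$\|\Xi(A)\|_\infty^2\le\sum_{m\ge1}3^{-(m-1)}\cdot\frac43=2.\tag{4.5}$$

The series converges uniformly, so $\Xi$ is holomorphic inside that ball. Cauchy's estimate gives

$$\|\Xi(A)-\Xi(A')\|_\infty\le20\sqrt2\,\|A-A'\|_2\qquad\text{for }\|A\|_2,\|A'\|_2\le r.\tag{4.6}$$

Both bounds apply on $\mathbb B(I,r)$, because $\|A\|_2\le\|A\|_p$.

Put $\bar p=1+1/\kappa$, so that $p\le\bar p\le2$. By (1.1), every $n\times n$ matrix satisfies

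$$\|Y\|_p\le n^{1/p-1/\bar p}\|Y\|_{\bar p}\le e\|Y\|_{\bar p}.$$

Let $E$ consist of the symmetric operators on $\mathcal H$ with finite Schatten $\bar p$-norm, and set

$$\|w\|_E=2e\|w\|_{\bar p},\qquad\Phi(x)w=\Xi(A)^Tw\,\Xi(A).$$

This space is $(2,K)$-convex by Theorem 2.2. Property a follows from (4.5) and (4.6).

For $\alpha\in\mathcal W$, let $W_\alpha$ be the operator on $\mathcal H$ whose only nonzero block is

$$\operatorname{mat}T_\alpha(z):\mathcal H_{(a_1,\dots,a_m)}\to\mathcal H_{(a_0)}.$$

Since $\|\hat B\|_2\le\|\hat B\|_p\le1$, formula (4.4) gives $\|W_\alpha\|_p\le\|\hat B\|_p=5d(o,z)$. Let $w_z$ be the symmetric part of $\sum_\alpha\mu_\alpha W_\alpha$. Then $\|w_z\|_E\le10e\,d(o,z)$ by (4.1), which proves b.

By (4.3), the right side of (4.2) equals $\Xi(A)^T(\sum_\alpha\mu_\alpha W_\alpha)\Xi(A)$. The left side is symmetric, so taking symmetric parts proves c.

### 4.3 The case $p>2$

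Here $\|A\|_2$ can be large, and we use a different norm on tensors.

**Lemma 4.2** *For every $m\ge1$ there is a $(p,2)$-convex norm $|\cdot|_m$ on $(\mathbb C^{n\times n})^{\otimes m}$ such that*

$$|Z_1\otimes\cdots\otimes Z_m|_m\le\prod_l\|Z_l\|_p,\qquad\|\Gamma(T;X_1,\dots,X_{m-1})\|_p\le|T|_m\prod_l\|X_l\|_p.\tag{4.7}$$

**Proof.** Let $E_0$ be the tensor space with the projective norm

$$\inf\Big\{\sum_j\prod_l\|Z_{jl}\|_\infty\ :\ T=\sum_jZ_{j1}\otimes\cdots\otimes Z_{jm}\Big\}.$$

Let $E_1$ be the same space with its Euclidean norm. Both inequalities in (4.7) hold for $E_0$ with exponent $\infty$, since the operator norm is submultiplicative. Both hold for $E_1$ with exponent $2$, by Lemma 4.1. Theorem 2.3, i and ii, gives (4.7) for the norm $|\cdot|_m$ of $[E_0,E_1]_{2/p}$.

Uniform convexity follows from the usual interpolation proof of Clarkson's inequality. The map $(u,v)\mapsto(\frac{u+v}2,\frac{u-v}2)$ has norm at most $1$ on $E_0\oplus_\infty E_0$, and norm $2^{-1/2}$ on $E_1\oplus_2E_1$. By Theorem 2.3, i and iii, its norm on the $\ell_p$-sum is at most $2^{-1/p}$. This is (2.1) with $s=p$ and $K=2$. ■

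Let $E$ be the space of families $w=(w_\alpha)_{\alpha\in\mathcal W}$ of real tensors, where $w_\alpha$ has the same order as $T_\alpha(z)$, for which

$$\|w\|_E=\Big(\sum_\alpha\mu_\alpha|w_\alpha|_{m(\alpha)}^p\Big)^{1/p}<\infty .$$

Summing (2.1) over $\alpha$ shows that $E$ is $(p,2)$-convex. Define $\Phi(x)w$ as the symmetric part of the right side of (4.2), with $w_\alpha$ in place of $T_\alpha(z)$. Since $\|\hat A\|_p\le1$, Lemma 4.2, Hölder's inequality and (4.1) give

$$\|\Phi(x)w\|_p\le\sum_\alpha\mu_\alpha|w_\alpha|_{m(\alpha)}\le\|w\|_E .$$

The series converges uniformly in $x$, so a holds.

Take $w_z=(T_\alpha(z))_\alpha$. Each component has norm at most $\|\hat B\|_p=5d(o,z)$, which gives b. Property c is (4.2). This completes the proof of Theorem 4.1. ■

## 5 Algorithms with Bregman Distances on Vector Fields

Put $R_0=10^{-6}$. We make no attempt to optimize constants. Fix $o\in M$, a radius $0<R\le R_0$ and a number of iterations $N$. With the objects of Theorem 4.1, define

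$$\rho=30R,\qquad Q=\{w\in E:\|w\|_E\le\rho\},\qquad h(w)=K^s\|w\|_E^s,\qquad\tau=K\rho N^{-1/s}.$$

Then $5\rho\le r$, $h\le N\tau^s$ on $Q$, and $w_z\in Q$ for all $z\in\mathbb B(o,R)$. Each $w\in E$ represents the vector field

$$V_w(x)=\exp_x^{-1}o+\Phi(x)w,$$

and $V_{w_z}(x)=\exp_x^{-1}z$.

**Lemma 5.1** *Let $\psi=\lambda h+\ell$, where $\lambda>0$ and $\ell$ is continuous and affine. Then $\psi$ has a unique minimizer $u$ on $Q$, and*

$$\psi(v)\ge\psi(u)+\lambda\|v-u\|_E^s\qquad\text{for all }v\in Q.$$

**Proof.** By (2.1), for all $u,v\in Q$,

$$\psi\Big(\frac{u+v}2\Big)\le\frac{\psi(u)+\psi(v)}2-\lambda\|u-v\|_E^s.$$

So minimizing sequences are Cauchy, and a minimizer $u$ exists. The left side is then at least $\psi(u)$, which gives the inequality and uniqueness. ■

The quantity $(\psi(v)-\psi(u))/\lambda$ is the Bregman distance of $h$ restricted to $Q$, for the subgradient at $u$ given by optimality. The updates of $w$ below are therefore Bregman proximal steps, as in mirror descent [2]. The next lemma turns a field back into a point.

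**Lemma 5.2** *Let $w\in Q$, $y\in\mathbb B(o,5\rho)$ and $0<\theta\le1$. Put $F(x)=(1-\theta)\exp_x^{-1}y+\theta V_w(x)$. Then $F$ has a zero in $\mathbb B(o,r)$, and every $x$ in that ball satisfies*

$$d(o,x)\le(1-\theta)d(o,y)+\theta\rho+\|F(x)\|_p.\tag{5.1}$$

**Proof.** Let $\xi$ be a subgradient of $d(o,\cdot)$ at $x$, so that $\|\xi\|_*\le1$. The subgradient inequalities for $y$ and for $o$ give

$$\langle\xi,F(x)\rangle\le(1-\theta)d(o,y)+\theta\rho-d(o,x).$$

This implies (5.1). It also shows that $\langle\xi,F(x)\rangle<0$ when $d(o,x)=r$.

Suppose that $F$ has no zero, and let $\tilde F$ be its pullback by the diffeomorphism $\exp_o$. By Brouwer's theorem, the map $v\mapsto r\tilde F(v)/\|\tilde F(v)\|_p$ has a fixed point $v$ in the ball of radius $r$ of $T_oM$. At $x=\exp_ov$ we have $d(o,x)=r$ and $F(x)=-c\exp_x^{-1}o$ with $c>0$. Then $\langle\xi,F(x)\rangle\ge cr>0$, a contradiction. ■

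### 5.1 The quasiconvex case

Set $w^0=0$ and $\lambda=\tau^{1-s}$. For $k=1,\dots,N$, choose a zero $x^k$ of $V_{w^{k-1}}$, which exists by Lemma 5.2 with $\theta=1$. Receive a vector $g^k\in T_{x^k}M$ with $\|g^k\|_*\le1$, and put

$$w^k=\arg\min_{w\in Q}\psi_k(w),\qquad\psi_k(w)=\lambda h(w)+\sum_{i\le k}\langle g^i,V_w(x^i)\rangle .$$

**Proposition 5.1** *For arbitrary such vectors $g^k$ and all $z\in\mathbb B(o,R)$,*

$$-\sum_{k=1}^N\langle g^k,\exp_{x^k}^{-1}z\rangle\le2N\tau .$$

**Proof.** Put $t_k=\|w^k-w^{k-1}\|_E$. Since $V_{w^{k-1}}(x^k)=0$, we have $\langle g^k,V_{w^k}(x^k)\rangle\ge-t_k$. By Lemma 5.1,

$$\psi_k(w^k)-\psi_{k-1}(w^{k-1})\ge\lambda t_k^s-t_k\ge-\tau .$$

Summing, we obtain $-N\tau\le\psi_N(w_z)\le N\tau+\sum_k\langle g^k,\exp_{x^k}^{-1}z\rangle$. ■

**Theorem 5.1** *Let $R\le R_0$, and let $f:M\to\mathbb R$ be quasiconvex and $G$-Lipschitz for $d$, with a minimizer $x^*\in\mathbb B(o,R)$. Suppose that $\|g^k\|_*=1$, and that $\langle g^k,\exp_{x^k}^{-1}y\rangle\le0$ whenever $f(y)<f(x^k)$. Then*

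$$\min_{k\le N}f(x^k)-f(x^*)\le15G\tau=900\sqrt\kappa\,GR\,N^{-1/s}.$$

**Proof.** By (5.1), $d(x^k,x^*)\le2\rho$, so we may assume that $\tau\le\rho$. By Proposition 5.1, there is a $k$ such that $U=\exp_{x^k}^{-1}x^*$ satisfies $\langle g^k,U\rangle\ge-2\tau$. Choose $U'\in T_{x^k}M$ with $\|U'-U\|_p=3\tau$ and $\langle g^k,U'\rangle\ge\tau$. Then $y=\exp_{x^k}U'$ satisfies $f(y)\ge f(x^k)$.

Both $U$ and $U'$ have norm at most $5\rho\le1/20$. Since $\Lambda(U,U)=0$, replacing one letter at a time in each word gives

$$d(x^*,y)=\|\Lambda(U,U')\|_p\le3\tau\sum_\alpha|c_\alpha|\,|\alpha|\,20^{1-|\alpha|}\le15\tau,$$

where the last step uses (4.1). Hence $f(x^k)\le f(x^*)+15G\tau$. ■

### 5.2 The convex case

For later use we allow an extra nonsmooth term.

**Assumption A.** The function $f$ is convex, and the subgradients returned by the oracle satisfy

$$f(y)-f(x)-\langle g,\exp_x^{-1}y\rangle\le L\,d(x,y)^{1+\nu}+G\,d(x,y)\qquad\text{for all }x,y\in M.$$

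Put

$$\theta_k=\frac2{k+1},\qquad\lambda=\frac{8LN^{1-\nu}\tau^{1+\nu}+2GN\tau}{\tau^s}.$$

The *lifted Bregman algorithm* starts from $y^0=o$ and $w^0=0$. For $k=1,\dots,N$, write

$$F_k(x,w)=(1-\theta_k)\exp_x^{-1}y^{k-1}+\theta_kV_w(x)$$

and perform three steps.

1. Find $x^k\in\mathbb B(o,r)$ with $\|F_k(x^k,w^{k-1})\|_p\le\theta_k\rho/N$. Call the oracle at $x^k$ to obtain $f(x^k)$ and $g^k$.

2. With $\ell_k(w)=f(x^k)+\langle g^k,V_w(x^k)\rangle$, put
$$w^k=\arg\min_{w\in Q}\psi_k(w),\qquad\psi_k=\lambda h+\sum_{i\le k}i\,\ell_i .$$

3. Put $y^k=\exp_{x^k}F_k(x^k,w^k)$.

**Theorem 5.2** *Under Assumption A, with $R\le R_0$, the algorithm is well defined. For all $z\in\mathbb B(o,R)$,*

$$f(y^N)-f(z)\le32L(30KR)^{1+\nu}N^{-\beta}+8G(30KR)N^{-1/s}.\tag{5.2}$$

**Proof.** Suppose that $d(o,y^{k-1})\le5\rho$. Then $x^k$ exists by Lemma 5.2 and $w^k$ exists by Lemma 5.1. Put $t_k=\|w^k-w^{k-1}\|_E$, so that $t_k\le2\rho$. Steps 1 and 3 give

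$$d(x^k,y^k)\le\theta_k(t_k+\rho/N)\le3\theta_k\rho.\tag{5.3}$$

By (5.1), $d(o,x^k)\le5(1-\theta_k)\rho+2\theta_k\rho$. Hence $d(o,y^k)\le5\rho$, and the algorithm is well defined by induction.

Put $\sigma_k=k(k+1)/2$, so that $\sigma_k\theta_k=k$ and $\sigma_k(1-\theta_k)=\sigma_{k-1}$. The subgradient inequality and Step 3 give

$$\sigma_{k-1}f(y^{k-1})+k\,\ell_k(w^k)\ge\sigma_k\big(f(x^k)+\langle g^k,\exp_{x^k}^{-1}y^k\rangle\big).\tag{5.4}$$

Let $\bar t_k=\max\{t_k,\tau\}$. Since $\rho/N\le\tau$, inequality (5.3) gives $d(x^k,y^k)\le2\theta_k\bar t_k$. We also have $\sigma_k\theta_k^{1+\nu}\le2N^{1-\nu}$ and $1+\nu\le s$. Therefore

$$\sigma_k\big(L\,d(x^k,y^k)^{1+\nu}+G\,d(x^k,y^k)\big)\le8LN^{1-\nu}\bar t_k^{\,1+\nu}+2GN\bar t_k\le\lambda\bar t_k^{\,s}\le\lambda t_k^s+\lambda\tau^s.$$

Combining this with Assumption A and (5.4), and then applying Lemma 5.1 to $\psi_{k-1}$, we get

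$$\begin{aligned}\sigma_kf(y^k)-\sigma_{k-1}f(y^{k-1})&\le k\,\ell_k(w^k)+\lambda t_k^s+\lambda\tau^s\\&\le\psi_k(w^k)-\psi_{k-1}(w^{k-1})+\lambda\tau^s.\end{aligned}$$

Summation yields $\sigma_Nf(y^N)\le\psi_N(w_z)+N\lambda\tau^s$. By Theorem 4.1, c,

$$\ell_i(w_z)=f(x^i)+\langle g^i,\exp_{x^i}^{-1}z\rangle\le f(z).$$

Thus $\psi_N(w_z)\le\sigma_Nf(z)+N\lambda\tau^s$, and

$$f(y^N)-f(z)\le\frac{4\lambda\tau^s}N=32LN^{-\nu}\tau^{1+\nu}+8G\tau .$$

This is (5.2). ■

We now remove the restriction on the radius and obtain the main result.

**Theorem 5.3** *Let $M$ be a complete connected totally geodesic submanifold of $\mathcal P_n$. Let $1\le p<\infty$, $0\le\nu\le1$, $L,R>0$, $0<\varepsilon\le LR^{1+\nu}$ and $x^0\in M$ be given. There is a deterministic method with the following property. For every $f\in\mathcal F_p(\nu,L)$ that has a minimizer in $\mathbb B(x^0,R)$, it returns a point $y$ with $f(y)-\min f\le\varepsilon$, and its number of oracle calls is at most (1.4).*

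**Proof.** Let $x^*$ be such a minimizer and $f^*=f(x^*)$. Note that $1/s\le\beta\le2$. If $R\le R_0$, apply Theorem 5.2 with $o=x^0$ and $G=0$.

Suppose that $R>R_0$. We keep the iterates in a bounded region with a decreasing penalty. Define

$$\Delta_j=2^{-j}LR^{1+\nu},\qquad f_j=f+\frac{\Delta_j}R\,d(x^0,\cdot),\qquad e_j(y)=f_j(y)-f_j(x^*).$$

Then $f^*\le f_j(x^*)\le f^*+\Delta_j$. One call for $f$ gives a value and a subgradient of $f_j$, and these satisfy Assumption A with $G=2\Delta_j/R$.

Stage $j$ will produce a point $y$ with $e_j(y)\le\Delta_j$. For $j=0$ the point $x^0$ works, by (3.1) at $x^*$ with $g=0$. For $j\ge1$, start from the output $y$ of stage $j-1$. It satisfies $f_j(y)\le f_{j-1}(y)\le f^*+2\Delta_{j-1}$, so

$$e_j(y)\le4\Delta_j.\tag{5.5}$$

Any point satisfying (5.5) has $f_j(y)\le f^*+5\Delta_j$. Hence $d(x^0,y)\le5R$ and $d(y,x^*)\le6R$. Put $t=R_0/(6R)$. The point $z=\exp_y(t\exp_y^{-1}x^*)$ lies in $\mathbb B(y,R_0)$, and convexity gives $e_j(z)\le(1-t)e_j(y)$.

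Run the lifted Bregman algorithm on $f_j$ with center $y$ and radius $R_0$. Since $K^s=2^s\kappa$, the right side of (5.2) is at most $t\Delta_j/2$ for some number of iterations

$$N_j\le C_s\Big[\big(\kappa^{(1+\nu)/2}LR/\Delta_j\big)^{1/\beta}+\kappa\Big].$$

The output $y^+$ then satisfies

$$e_j(y^+)-\Delta_j/2\le(1-t)\big(e_j(y)-\Delta_j/2\big).$$

In particular (5.5) is preserved, and we may repeat the run from $y^+$. After $\lceil2/t\rceil=O(R)$ runs we have $e_j\le(\frac12+\frac72e^{-2})\Delta_j\le\Delta_j$, which ends the stage.

Stop after stage $J=\lceil\log_2(2LR^{1+\nu}/\varepsilon)\rceil$. Then $f(y)-f^*\le2\Delta_J\le\varepsilon$, and $\Delta_J>\varepsilon/4$. The first terms in the bounds for $N_j$ grow geometrically, with ratio at least $\sqrt2$. After enlarging $C_s$, the total number of calls is therefore at most

$$C_sR\Big[\big(\kappa^{(1+\nu)/2}LR/\varepsilon\big)^{1/\beta}+\kappa J\Big]=C_s\big[R^{1-\nu/\beta}\mathcal N(\varepsilon)+\kappa RJ\big].$$

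This gives (1.4). ■

### 5.3 The cost of an iteration

Although $E$ has infinite dimension, the method is explicit when $p\le2$. We count arithmetic, scalar elementary functions and spectral decompositions of symmetric matrices as exact operations.

**Proposition 5.2** *Let $M=\mathcal P_n$ and $p\le2$. The number of operations in the method of Theorem 5.3, and the orders of the matrices involved, are polynomial in $n$ and in the number of oracle calls.*

**Proof.** Move the center of a run to $I$ by a congruence. Summing over the components of $\Xi$ gives, for $x=e^A$ and $x'=e^{A'}$,

$$\mathcal K(x,x'):=\Xi(A)^T\Xi(A')=\frac S{1-\operatorname{tr}(S-I)},\qquad S=\sum_{j\ge0}\hat A^j\hat A'^{\,j}.$$

If $\hat A=P\operatorname{diag}(a)P^T$ and $\hat A'=P'\operatorname{diag}(a')P'^T$, then $(P^TSP')_{ij}=(P^TP')_{ij}/(1-a_ia_j')$. So $\mathcal K$ is available in closed form.

*Step 2.* Let $\mathbf X$ be the block row formed by $\Xi(\log x^1),\dots,\Xi(\log x^k)$, and let $\mathbf G=\operatorname{diag}(g^1,2g^2,\dots,kg^k)$. The linear part of $\psi_k$ is $\operatorname{tr}(\Theta w)$, where $\Theta=\mathbf X\mathbf G\mathbf X^T$. Equality in Hölder's inequality shows that

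$$w^k=-c\,\varphi(\Theta),\qquad\varphi(a)=\operatorname{sgn}(a)|a|^\kappa,$$

where $c\ge0$ minimizes a quadratic on an interval, both determined by the eigenvalues of $\Theta$.

The Gram matrix $\mathbf K=\mathbf X^T\mathbf X$ has order $kn$ and blocks $\mathcal K(x^i,x^j)$. By the polar decomposition of $\mathbf X$, the operator $\Theta$ has the same nonzero eigenvalues as $\mathbf K^{1/2}\mathbf G\mathbf K^{1/2}$, and

$$\Phi(x)w^k=-c\,Y^T\varphi(\mathbf K^{1/2}\mathbf G\mathbf K^{1/2})\,Y,\qquad Y=(\mathbf K^{1/2})^\dagger\big(\mathcal K(x^i,x)\big)_{i\le k}.$$

Here $\dagger$ denotes the pseudoinverse. All the fields in Steps 1 and 3 can thus be evaluated.

*Step 1.* By Theorem 4.1, c,

$$A+F_k(e^A,w^{k-1})=\Phi(e^A)u,\qquad u=(1-\theta_k)w_{y^{k-1}}+\theta_kw^{k-1},$$

and $\|u\|_E\le150\rho<1/200$. This function of $A$ maps the ball $\|A\|_p\le r$ into itself. By (4.5) and (4.6), its Lipschitz constant is at most $40\|u\|_E<1/2$. Iterating it from $A=0$ reaches the tolerance $\theta_k\rho/N$ after $O(\ln(2N))$ iterations. Only the left side is evaluated, so $u$ is never computed.

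*The penalty.* Put $U=-\exp_x^{-1}x^0$. A subgradient of $d(x^0,\cdot)$ at $x$ is $\operatorname{sgn}(U)|U|^{p-1}/\|U\|_p^{p-1}$ if $U\neq0$, and $0$ otherwise. ■

## 6 Lower Bounds

The diagonal matrices form a copy of $\ell_p^n$ in $\mathcal P_n$. This alone does not give a lower bound, since a method may query nondiagonal matrices. We replace the linear functions of the classical construction by logarithms of principal minors.

**Theorem 6.1** *There is an absolute constant $c>0$ with the following property. Let $M=\mathcal P_n$, $1\le p<\infty$, $0\le\nu\le1$, $L,R>0$ and $1\le N\le n/2$. If $\nu>0$, suppose also that $N\ge R$. For every deterministic method that makes $N$ oracle calls, there is a differentiable $f\in\mathcal F_p(\nu,L)$, with a minimizer in $\mathbb B(I,R)$, on which the output $y$ satisfies*

$$f(y)-\min f\ge\frac{c\,LR^{1+\nu}}{N^\beta\,\ln^\nu(2N+1)}.$$

**Proof.** Choose a power of two $m$ with $N+1\le m\le2N$. Put $\gamma=Rm^{-1/s}$ and $\delta=\gamma/(8m)$.

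*The pieces.* If $p>2$, let $v_1,\dots,v_m$ be the first coordinate vectors of $\mathbb R^n$. If $p\le2$, let them be the rows of an $m\times m$ Hadamard matrix, padded with zeros. For $v=\pm v_i$ define

$$b_v(x)=\frac{\ln\det x_{[v=1]}+\ln\det\,(x^{-1})_{[v=-1]}}{\|v\|_q}.$$

The subscripts denote principal submatrices, and an empty determinant is $1$. Since $(x^{-1})_S\succeq(x_S)^{-1}$ for every index set $S$, we have

$$b_v+b_{-v}\ge0.\tag{6.1}$$

Let $P$ be the orthogonal projection onto the span of the columns of $x^{1/2}$ indexed by $S$. The first two derivatives of $\ln\det(\exp_xtU)_S$ at $t=0$ are $\operatorname{tr}PU$ and $\|(I-P)UP\|_2^2$. The second is at most $\|U\|_p^2$ if $p\le2$ or if $P$ has rank one. Inversion preserves geodesics and their speeds. So along every geodesic of unit speed for $d$,

$$|b_v'|\le2,\qquad0\le b_v''\le2.\tag{6.2}$$

For a diagonal matrix $z=e^{\operatorname{diag}\zeta}$ we have $b_v(z)=\langle v,\zeta\rangle/\|v\|_q$. Given signs $\epsilon_i$, take $\zeta=-a\sum_i\epsilon_iv_i$, where $a=Rm^{-1/p}$ if $p>2$ and $a=Rm^{-1/p-1/2}$ if $p\le2$. In the second case, $\|\zeta\|_p\le m^{1/p-1/2}\|\zeta\|_2=R$. In both cases,

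$$d(I,z)\le R,\qquad b_{\epsilon_iv_i}(z)=-\gamma\quad\text{for all }i.\tag{6.3}$$

*The smoothing.* Let $\Sigma$ be the unit simplex in $\mathbb R^{m+1}$ and $\eta=1+1/\ln(m+1)$. Define

$$\phi(u_0,\dots,u_m)=\max_{\pi\in\Sigma}\Big\{\langle\pi,u\rangle-\frac\delta2\|\pi\|_\eta^2\Big\}.$$

This function is convex and nondecreasing, and $\max_ju_j-\delta/2\le\phi(u)\le\max_ju_j$. The function $\frac12\|\cdot\|_\eta^2$ is $(\eta-1)$-strongly convex for $\|\cdot\|_\eta$, and $\|\cdot\|_1\le e\|\cdot\|_\eta$. Hence the maximizer $\pi=\nabla\phi(u)$ is unique. As a map from $\ell_\infty$ to $\ell_1$, it is Lipschitz with constant

$$H=e^2\ln(m+1)/\delta .$$

The partial derivatives of $\frac12\|\cdot\|_\eta^2$ on $\Sigma$ lie in $[0,1]$. The optimality conditions therefore give

$$\pi_j=0\quad\text{whenever}\quad u_j<\max_lu_l-\delta.\tag{6.4}$$

*The adversary.* We construct

$$F=\phi(u_0,\dots,u_m),\qquad u_0=-\gamma/2,\qquad u_k=b_{v^k}-2k\delta,$$

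where $v^1,\dots,v^m$ is a signed permutation of $v_1,\dots,v_m$. The objective will be the fixed multiple $f=LF/(4(2H+1)^\nu)$.

Regard the output as query number $N+1$. At the $k$-th query $x^k$, choose $v^k$ to maximize $b_v(x^k)$ among the vectors $\pm v_i$ whose index $i$ is still unused. Whatever the later choices are, $u_l(x^k)\le u_k(x^k)-2\delta$ for all $l>k$. By (6.4), the value and gradient of $F$ at $x^k$ depend only on $u_0,\dots,u_k$. The oracle can thus answer consistently. After the last query, complete the signed permutation arbitrarily.

By (6.1), $b_{v^k}(x^k)\ge0$, so

$$F(x^k)\ge-2m\delta-\delta/2\ge-3\gamma/8\qquad(k\le N+1).$$

At the point $z$ of (6.3), property (6.4) puts all the weight on the constant $u_0$. Hence the gradient of the convex function $F$ vanishes there. So $z$ is a minimizer, with $F(z)\le-\gamma/2$, and the output has error at least $\gamma/8$ for $F$.

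*The constants.* By (6.2), the left side of (3.1) for $F$ is at most

$$\min\{4d(x,y),\ (2H+1)d(x,y)^2\}\le4(2H+1)^\nu d(x,y)^{1+\nu}.$$

Thus $f\in\mathcal F_p(\nu,L)$, and its error is at least $L\gamma/(32(2H+1)^\nu)$. This proves the result for $\nu=0$. If $\nu>0$, then $R\le N$ gives $\delta\le1$, and so

$$2H+1\le3H=24e^2m\ln(m+1)/\gamma.$$

Substituting $\gamma=Rm^{-1/s}$ and using $m\le2N$ completes the proof. ■

In particular, fix $1<p<\infty$ and a bound on $R$. In sufficiently high dimension, the deterministic complexity of $\mathcal F_p(0,L)$ on $\mathcal P_n$ is $\Theta\big((LR/\varepsilon)^{\max\{2,p\}}\big)$ as $\varepsilon/(LR)\to0$. For $\nu>0$, the upper and lower bounds agree up to logarithms.

## 7 Examples

**Example 7.1** The diagonal matrices form the positive orthant with the Dikin metric, one of the flat examples in [22]. There $\exp_x^{-1}z=\log z-\log x$. For $p>1$ and $o=I$, one can take $E=\ell_p^n$, $\Phi(x)$ the identity and $w_z=\log z$. The algorithms of Section 5 become dual averaging and its accelerated form in logarithmic coordinates.

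**Example 7.2** Consider the block diagonal matrices with $m$ blocks of order $2$ and determinant $1$. They form a product of $m$ hyperbolic planes, and $d_1$ is a constant multiple of the sum of the distances in the factors. For convex functions that are Lipschitz for this sum, the oracle bound of Theorem 5.3 grows only as $\ln m$.

**Example 7.3** Given $C_1,\dots,C_m\in\mathcal P_n$, their minimax center for the S-divergence minimizes

$$f(x)=\max_i\Big\{\ln\det\frac{x+C_i}2-\frac12\ln\det(xC_i)\Big\}.$$

Each term is convex [25]. Its gradient $x^{1/2}(x+C_i)^{-1}x^{1/2}-I/2$ has operator norm at most $1/2$, so $f\in\mathcal F_1(0,1)$.

Suppose that a minimizer satisfies $\|\log x^*\|_1\le R$. Then $O((1+R)R^2\varepsilon^{-2}\ln(en))$ calls suffice for $\varepsilon\le R$. The Riemannian norms of these gradients can be of order $\sqrt n$, so the bound of [26] has $n$ in place of $\ln(en)$.

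## 8 Conclusion and Future Works

The affine structure that the analysis in [22] needs is absent from $\mathcal P_n$. It is present, exactly, in a space of vector fields with the uniform convexity of the Schatten norm. Bregman steps in that space recover the optimal exponents of convex optimization in $\ell_p$, for all $1\le p<\infty$ and $0\le\nu\le1$.

We have not determined the best dependence on large $R$. Curvature is known to force some dependence on the radius in hyperbolic space [5]. For $p>2$, and for general submanifolds, we bound only the number of oracle calls, and an efficient implementation remains to be found. The quasiconvex result is restricted to $R\le R_0$. Extending Theorem 4.1 to large balls, with constants polynomial in the radius, would be a step toward removing that restriction.

## References

[1] Ball, K., Carlen, E. A. and Lieb, E. H. (1994), Sharp uniform convexity and smoothness inequalities for trace norms, Invent. Math. 115, 463-482.

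[2] Beck, A. and Teboulle, M. (2003), Mirror descent and nonlinear projected subgradient methods for convex optimization, Oper. Res. Lett. 31, 167-175.

[3] Bergh, J. and Löfström, J. (1976), Interpolation Spaces: An Introduction, Springer.

[4] Bhatia, R. (2003), On the exponential metric increasing property, Linear Algebra Appl. 375, 211-220.

[5] Criscitiello, C. and Boumal, N. (2023), Curvature and complexity: better lower bounds for geodesically convex optimization, Conference on Learning Theory.

[6] Cruz Neto, J. X., Melo, I. D., Sousa, P. A. and Silva, J. P. (2017), A note on the paper "Proximal point methods for quasiconvex and convex functions with Bregman distances on Hadamard manifolds", J. Convex Anal. 24, 679-684.

[7] Doğan, M. L., Sakabe, K. and Walter, M. (2026), Convex optimization on moment polytopes: Hadamard mirror descent and efficient algorithms for quantum functionals and other tensor parameters, arXiv:2609.06633.

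[8] Eberlein, P. (1996), Geometry of Nonpositively Curved Manifolds, University of Chicago Press.

[9] Ferreira, O. P., Gonçalves, D. S., Louzeiro, M. S., Németh, S. Z. and Zhu, J. (2026), A subdifferential characterization via Busemann functions and applications to DC optimization on Hadamard manifolds, arXiv:2602.20931.

[10] Ferreira, O. P. and Oliveira, P. R. (2002), Proximal point algorithm on Riemannian manifolds, Optimization 51, 257-270.

[11] Gordon, G. J., Greenwald, A. and Marks, C. (2008), No-regret learning in convex games, International Conference on Machine Learning.

[12] Guzmán, C. and Nemirovski, A. (2015), On lower complexity bounds for large-scale smooth convex optimization, J. Complexity 31, 1-14.

[13] Jiang, J., Shi, L. and Tan, J. (2026), Mirror descent on Riemannian manifolds, arXiv:2603.17527.

[14] Kim, J. and Yang, I. (2022), Accelerated gradient methods for geodesically convex optimization: tractable algorithms and convergence analysis, International Conference on Machine Learning.

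[15] Kristály, A., Li, C., López-Acedo, G. and Nicolae, A. (2016), What do 'convexities' imply on Hadamard manifolds?, J. Optim. Theory Appl. 170, 1068-1074.

[16] Lawson, J. and Lim, Y. (2007), Metric convexity of symmetric cones, Osaka J. Math. 44, 795-816.

[17] Martínez-Rubio, D. (2022), Global Riemannian acceleration in hyperbolic and spherical spaces, Algorithmic Learning Theory.

[18] Martínez-Rubio, D. and Pokutta, S. (2023), Accelerated Riemannian optimization: handling constraints with a prox to bound geometric penalties, Conference on Learning Theory.

[19] Nemirovski, A. and Nesterov, Y. (1985), Optimal methods of smooth convex minimization, USSR Comput. Math. Math. Phys. 25, 21-30.

[20] Nemirovski, A. and Yudin, D. (1983), Problem Complexity and Method Efficiency in Optimization, Wiley.

[21] Nesterov, Y. (2005), Smooth minimization of non-smooth functions, Math. Program. 103, 127-152.

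[22] Papa Quiroz, E. A. and Oliveira, P. R. (2009), Proximal point methods for quasiconvex and convex functions with Bregman distances on Hadamard manifolds, J. Convex Anal. 16, 49-69. Preprint, 2006.

[23] Pisier, G. and Xu, Q. (2003), Non-commutative $L^p$-spaces, in Handbook of the Geometry of Banach Spaces, Vol. 2, North-Holland, 1459-1517.

[24] Sharma, S. and Reich, S. (2026), A Bregman regularized proximal point method for solving equilibrium problems on Hadamard manifolds, arXiv:2601.13959.

[25] Sra, S. (2016), Positive definite matrices and the S-divergence, Proc. Amer. Math. Soc. 144, 2787-2797.

[26] Zhang, H. and Sra, S. (2016), First-order methods for geodesically convex optimization, Conference on Learning Theory.
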